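# Near-Minimax Design and Estimation of Switchback Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switchback experiment alternates one unit between treatment and control, and its precision is limited by how long past treatments keep affecting the outcome. For a horizon of $T$ periods, carryover of order $m$, and outcomes bounded by $B$, Bojinov, Simchi-Levi and Zhao found the best regular design for the Horvitz-Thompson estimator. Its worst-case mean squared error is about $16mB^2/T$. We study the same problem with no restriction on the design or the estimator. We construct a simple design and an unbiased linear estimator whose worst-case mean squared error is at most $5(m+1)B^2/(T-m)$, for every $T$ and $m$. We then show that, over long horizons, no adaptive design and no estimator can bring the constant $5$ below $4$. When the treatment effect changes little over one carryover window, a second estimator attains the constant $4$ asymptotically. The proofs combine a frequency representation of the risk with a three-point inequality for bounded outcomes.

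## 1. Introduction

Platforms whose users interact often cannot test a policy by splitting the users into two groups. They instead switch the whole market between the two policies over time. Each switch contaminates the next few outcomes, so frequent switching wastes data. Rare switching leaves few independent comparisons.

Bojinov, Simchi-Levi and Zhao (2023, Theorems 1 and 2) resolve this trade-off under two restrictions. The design must be *regular*, meaning that independent coins are flipped at predetermined times, and the estimator must be Horvitz-Thompson. Suppose that $m\ge1$ and that $T/m\ge4$ is an integer. Their optimal design flips a fair coin every $m$ periods, with longer first and last blocks, and its worst-case risk is
$$\frac{16m(T-2m)B^2}{(T-m)^2}. \tag{1}$$

Later work relaxes the first restriction. Xiong, Chin and Taylor (2024) consider randomized interval boundaries in an empirical Bayes framework. The work closest to ours is Hu (2026), who keeps the Horvitz-Thompson estimator and draws the switching times from a renewal process in continuous time. Hu writes the risk in the frequency domain and certifies an asymptotic reduction of at least 32% relative to independently randomized blocks. Hu and Wager (2022) replace finite carryover by geometric mixing and discard a burn-in period after each switch.

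Another literature optimizes the design and the estimator together. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound minimax rates under network interference. Without interference, which is the case $m=0$, the leading term of the minimax risk is known to be $4B^2/T$ (Karwa and Airoldi 2026; Sudijono, Dobriban and Tchetgen Tchetgen 2026). See also Hull (2026) and, for survey sampling, Aronow and Lopatto (2026). To our knowledge, these works do not locate the constant under carryover.

**Main Contributions.** We keep the assumptions and the estimand of Bojinov et al. (2023) and remove both restrictions. Let $R$ be the minimax risk over all designs, including adaptive ones, and all estimators, including biased and nonlinear ones. We prove that
$$(4-o(1))\,\frac{(m+1)B^2}{T-m}\ \le\ R\ \le\ 5\,\frac{(m+1)B^2}{T-m}, \tag{2}$$
where $o(1)$ vanishes as $T/(m+1)\to\infty$, uniformly in $m$.

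First, the upper bound holds in every finite sample and is strictly below (1) whenever (1) applies. In the continuous-time model of Hu (2026), it lowers the constant of the regular design from $16$ to $5$, a reduction of about 69%. Second, the lower bound shows that our guarantee is asymptotically within a factor $5/4$ of the best possible. Third, the constant is asymptotically exactly $4$ when the treatment effect varies little over $m+1$ periods. This covers small effects and slowly varying effects of any size, and it leaves the baseline unrestricted. For arbitrary effects, we do not close the gap between $4$ and $5$.

**Roadmap.** Section 2 sets up the problem. Section 3 presents the design, the two estimators, and their guarantees. Section 4 gives the lower bounds and the main theorem. Section 5 discusses implications and limitations. The E-Companion contains the proofs.

## 2. Notations, Assumptions, and General Switchback Experiments

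### 2.1. Assignment Paths and Potential Outcomes

In period $t\in\{1,\dots,T\}$ the unit receives $W_t\in\{0,1\}$. Each path $\boldsymbol w\in\{0,1\}^T$ has fixed potential outcomes $Y_t(\boldsymbol w)$, collected in $\mathbb Y$. We observe $Y_t^{\mathsf{obs}}=Y_t(\boldsymbol W)$. The following assumptions are those of Bojinov et al. (2023), with $0\le m<T$ known.

**Assumption 1 (Non-anticipation).** $Y_t(\boldsymbol w)$ does not depend on $w_s$ for $s>t$.

**Assumption 2 (Carryover of Order $m$).** $Y_t(\boldsymbol w)$ does not depend on $w_s$ for $s<t-m$.

**Assumption 3 (Boundedness).** $|Y_t(\boldsymbol w)|\le B$ for all $t$ and $\boldsymbol w$.

Let $\mathcal Y$ be the set of all $\mathbb Y$ that satisfy them. Throughout, we write
$$n=T-m,\qquad L=m+1,\qquad N=n/L .$$
A period $t>m$ is *pure* if $W_{t-m}=\dots=W_t$. It then reveals $Y_t(\mathbf 1)$ or $Y_t(\mathbf 0)$, the outcome under sustained treatment or sustained control.

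### 2.2. Causal Effects

Let $d_t=Y_t(\mathbf 1)-Y_t(\mathbf 0)$ for $m<t\le T$, and let $d_t=0$ for all other integers $t$. The estimand is $\tau=n^{-1}\sum_t d_t$.

For $\rho>0$, define the class of outcomes whose effect has *roughness* at most $\rho$:
$$\mathcal Y_\rho=\Big\{\mathbb Y\in\mathcal Y:\ \max_{1\le h\le L}\ \frac1n\sum_{t\in\mathbb Z}(d_{t+h}-d_t)^2\le\rho^2B^2\Big\}.$$

**Example 1.** If $|d_t|\le\rho B/2$ for all $t$, then $\mathbb Y\in\mathcal Y_\rho$. In particular, $\mathcal Y_4=\mathcal Y$. If the effect has any size but satisfies $|d_{t+h}-d_t|\le\epsilon B$ whenever $h\le L$ and $m<t<t+h\le T$, then $\mathbb Y\in\mathcal Y_\rho$ with $\rho^2=\epsilon^2+8/N$.

The worst case behind (1) is $Y_t(\mathbf 1)=Y_t(\mathbf 0)=B$, which lies in every $\mathcal Y_\rho$. So (1) is also the benchmark on each of these classes.

### 2.3. Evaluation of Designs and Estimators

A *strategy* has three parts:

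- a random seed $\omega$, whose law does not depend on $\mathbb Y$;
- measurable rules that choose each $W_t$ from $(\omega,Y^{\mathsf{obs}}_1,\dots,Y^{\mathsf{obs}}_{t-1})$;
- an estimator $\widehat\tau$, which is a measurable function of $(\omega,Y^{\mathsf{obs}}_1,\dots,Y^{\mathsf{obs}}_T)$.

Its risk is $\mathbb E[(\widehat\tau-\tau)^2]$, where the expectation is over $\omega$. The minimax risk is
$$R(\rho)=\inf_{\text{strategies}}\ \sup_{\mathbb Y\in\mathcal Y_\rho}\mathbb E[(\widehat\tau-\tau)^2].$$
We write $R^{\mathsf u}(\rho)$ when the infimum is restricted to strategies that are unbiased on $\mathcal Y_\rho$. The quantity $R$ in (2) is $R(4)$.

## 3. Design and Estimation under Minimax Rule

### 3.1. Random-Grid Switchback Experiments

Our design uses fair coins, but it randomizes the spacing and the position of the times at which they are flipped.

**Definition 1 (Random-Grid Design).** Fix a spread $\kappa>0$. Independently draw $G$ uniformly from $[1,1+\kappa]$, $U$ uniformly from $[0,1)$, and fair signs $s_k\in\{-1,1\}$ for $k\in\mathbb Z$. Put
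$$g_k=(k+U)G,\qquad t_k=\lceil Lg_k\rceil+1,$$
and assign $W_t=(1+s_k)/2$ for $t_k\le t<t_{k+1}$.

Every block has at least $L$ periods. The schedule is defined on all integers, and we run periods $1,\dots,T$ of it. Random starts are classical in systematic sampling (Madow and Madow 1944). Random partitions are used under interference by Ugander and Yin (2023) and Hu (2026). Here a single spacing is drawn and kept for the whole experiment.

### 3.2. Estimation

Define the signed outcome $Z_t=(2W_t-1)Y_t^{\mathsf{obs}}$ for $m<t\le T$, and set $Z_t=0$ for all other integers. A switch at $t_k$ contaminates the $m$ periods $t_k,\dots,t_k+m-1$. Our first estimator moves their weight to the two pure periods next to them.

With $\phi_k=\lceil Lg_k\rceil-Lg_k$, the *interpolation estimator* is
$$\widehat\tau^{\mathsf I}=\frac2n\Bigg\{\sum_tZ_t+\sum_{k:\,s_k\ne s_{k-1}}\Bigg[\Big(\frac L2-\phi_k\Big)Z_{t_k-1}+\Big(\frac L2-1+\phi_k\Big)Z_{t_k+m}-\sum_{t=t_k}^{t_k+m-1}Z_t\Bigg]\Bigg\}.$$
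The two added weights sum to $m$. The *endpoint estimator* uses only the last period of each block:
$$\widehat\tau^{\mathsf E}=\frac{2GL}{n}\sum_kZ_{t_k-1}.$$

**Example 2.** Let $T=12$ and $m=2$, and suppose that we draw $G=7/6$ and $U=1/7$. New blocks start in periods $2,5,9,12$. If the coins give treatment in periods $1$–$8$ and control afterwards, then
$$\widehat\tau^{\mathsf I}=\tfrac15\big(Y^{\mathsf{obs}}_3+\dots+Y^{\mathsf{obs}}_7+2Y^{\mathsf{obs}}_8-2Y^{\mathsf{obs}}_{11}-Y^{\mathsf{obs}}_{12}\big),\qquad \widehat\tau^{\mathsf E}=\tfrac7{10}\big(Y^{\mathsf{obs}}_4+Y^{\mathsf{obs}}_8-Y^{\mathsf{obs}}_{11}\big).$$

Interpolation needs no smoothness assumption here, because its errors average to zero over the random start.

**Proposition 1 (Unbiasedness).** *Under the random-grid design, $\mathbb E[\widehat\tau^{\mathsf I}]=\mathbb E[\widehat\tau^{\mathsf E}]=\tau$ for every $\mathbb Y\in\mathcal Y$.*

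### 3.3. The Worst-Case Risk

We measure time in units of $L$ periods. On the interval $I=(m/L,T/L]$, which has length $N$, set
$$y_+(v)=Y_{\lceil Lv\rceil}(\mathbf 1)/B,\qquad y_-(v)=Y_{\lceil Lv\rceil}(\mathbf 0)/B .$$
Both functions are zero outside $I$. As in Hu (2026), we separate the baseline $\mu=(y_++y_-)/2$ from the half effect $\delta=(y_+-y_-)/2$ and work in the frequency domain. Write
$$\widehat f(x)=\int f(v)e^{-2ixv}\,dv,\qquad \langle S,f\rangle=\frac1\pi\int S(x)\,|\widehat f(x)|^2\,dx .$$
Also define
$$\operatorname{sinc}x=\frac{\sin x}{x},\qquad \psi(x)=\cos x+x\sin x,\qquad \nu=\mathbb E[1/G],\qquad H_\kappa(x)=\sum_{\substack{j\ge1\\ |x|\le\pi j\le(1+\kappa)|x|}}\frac1j .$$

**Lemma 1 (Risk Function).** *Under the random-grid design,*
$$\mathbb E[(\widehat\tau^{\mathsf I}-\tau)^2]=\frac{4B^2}{N^2}\big\{\langle S_\mu,\mu\rangle+\langle S_\delta,\delta\rangle\big\},$$
*where*
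$$S_\mu(x)=\psi(x)^2\,\mathbb E\big[G\operatorname{sinc}^2(Gx)\big],\qquad S_\delta(x)=(\cos x-\operatorname{sinc}x)^2\Big(\frac\nu4+\frac{H_\kappa(x)}{4\kappa}\Big).$$

Replacing $S_\mu$ and $S_\delta$ by their largest values would use only the mean square of the outcomes. The pointwise bound in Assumption 3 restricts the adversary further.

**Lemma 2 (A Constraint on the Adversary).** *Every $\mathbb Y\in\mathcal Y$ satisfies $\langle C_\mu,\mu\rangle+\langle C_\delta,\delta\rangle\le\frac54N$, where*
$$C_\mu(x)=\tfrac14+\psi(x)\operatorname{sinc}x,\qquad C_\delta(x)=\tfrac14+\cos^2x+(1-\cos x)\operatorname{sinc}x .$$

Lemma 2 rests on the inequality $ab+bc-ac\le1$ for $a,b,c\in[-1,1]$, familiar from Bell (1964). We apply it to two outcomes from one arm and one outcome from the other.

It remains to choose the spread. A large spread lengthens the blocks and raises $S_\mu$ at low frequencies. A small spread lets a periodic effect resonate with the grid and raises the peak of $S_\delta$.

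**Lemma 3 (Choice of the Spread).** *If $\kappa=2/7$, then $S_\mu(x)\le C_\mu(x)$ and $S_\delta(x)\le C_\delta(x)$ for all real $x$.*

**Theorem 1 (Arbitrary Effects).** *Take the random-grid design with $\kappa=2/7$. For all $T>m\ge0$,*
$$\sup_{\mathbb Y\in\mathcal Y}\mathbb E[(\widehat\tau^{\mathsf I}-\tau)^2]\le\frac{5(m+1)B^2}{T-m}.$$

For $m\ge1$ and $T\ge4m$ we have $5(m+1)(T-m)\le10m(T-m)<16m(T-2m)$. So Theorem 1 strictly improves on (1).

**Remark 1 (Continuous Time).** The Fourier computations behind Theorem 1 use only that $y_\pm$ are measurable, bounded by one, and zero outside an interval. They therefore apply to the model of Hu (2026), in which the carryover has real length $m$ and outcomes are collected on $[0,T]$. Take any real $L>m$, flip the coins at times $Lg_k+(L-m)/2$, and use the estimator in its integral form (EC.2). The risk is at most $5LB^2/T$, and $L$ can be arbitrarily close to $m$.

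When the effect has small roughness, resonance is a minor concern and a small spread suffices.

**Theorem 2 (Effects of Small Roughness).** *Let $0<\rho\le1/2$, and take the random-grid design with $\kappa=\rho/2$. For all $T>m\ge0$,*
$$\sup_{\mathbb Y\in\mathcal Y_\rho}\mathbb E[(\widehat\tau^{\mathsf E}-\tau)^2]\le(4+3\rho)\frac{(m+1)B^2}{T-m}.$$

## 4. Lower Bounds and the Minimax Risk

Among $m+1$ consecutive periods, no assignment path produces both a pure treatment period and a pure control period. An adversary who holds the outcomes constant on such stretches reduces the experiment to about $N$ units, each seen in at most one arm.

Priors that are constant on groups of potential outcomes also appear in Karwa and Airoldi (2026). Our argument has to allow adaptive designs, and it has to keep every effect small enough to stay in $\mathcal Y_\rho$.

**Theorem 3 (Lower Bounds).** *Suppose that $q=\lfloor N\rfloor\ge1$. Let $0<\rho\le4$ and $K=\lceil4/\rho\rceil$. Then*
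$$R^{\mathsf u}(\rho)\ge\frac{4B^2q}{N^2},\qquad R(\rho)\ge\frac{4B^2q}{N^2}\Big\{1-9\Big(\frac{K^2}{q}\Big)^{1/3}\Big\}.$$

Our main result combines Theorems 1–3. Recall that $B^2/N=(m+1)B^2/(T-m)$.

**Theorem 4 (Minimax Risk).** *Under Assumptions 1–3, the following statements hold.*

*(i) If $m+1$ divides $T-m$, then for every $0<\rho\le4$,*
$$4\,\frac{B^2}{N}\le R^{\mathsf u}(\rho)\le\min\{5,\,4+3\rho\}\,\frac{B^2}{N}.$$

*(ii) Along any sequence of $(T,m)$ with $N\to\infty$, the minimax risk over the full class $\mathcal Y$ satisfies*
$$(4-o(1))\,\frac{B^2}{N}\le R(4)\le5\,\frac{B^2}{N}.$$

*(iii) Along any sequence of $(T,m,\rho)$ with $\rho\to0$ and $\rho^2N\to\infty$,*
$$R(\rho)=(4+o(1))\,\frac{B^2}{N},$$
*and the strategy of Theorem 2 is asymptotically minimax among all adaptive designs and all estimators.*

By Example 1, the classes in part (iii) eventually contain every constant effect. Table 1 compares the bounds.

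**Table 1.** Limits of $T/B^2$ times each risk bound, as $T\to\infty$.

| $m$ | 1 | 2 | 4 | 12 | 60 |
|---|---|---|---|---|---|
| Optimal regular design, equation (1) | 16 | 32 | 64 | 192 | 960 |
| Upper bound, Theorem 1 | 10 | 15 | 25 | 65 | 305 |
| Lower bound, Theorem 3 | 8 | 12 | 20 | 52 | 244 |

## 5. Practical Implications, Limitations, and Concluding Remarks

A firm can implement Theorem 1 without knowing $B$. It draws one block length between $m+1$ and $9(m+1)/7$, shifts the grid at random, and flips a fair coin for each block. The schedule is fixed before launch, so randomization tests of the sharp null hypothesis remain available. Over long horizons, adaptivity, bias, and nonlinear estimation together can lower this guarantee by at most one fifth.

The length of a period now matters. For a given physical duration of the carryover, (1) does not depend on how finely time is divided. Our bounds are proportional to that duration plus one period, so finer periods help.

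We note three limitations. First, the asymptotic constant for arbitrary effects is only located in $[4,5]$. Second, we need $m$, or an upper bound on it, to be known. Third, we do not prove a central limit theorem. The variables $G$ and $U$ are drawn only once, and the error they contribute need not be normal when the effect is rough.

# E-Companion

## EC.1. Theorems Used

In this section $f$ is real, bounded, measurable, and of bounded support. In our normalization, Plancherel's theorem gives
$$\int f(v)f(v+u)\,dv=\langle\cos(2ux),f\rangle,\qquad\text{and in particular}\qquad \int f^2=\langle1,f\rangle .$$
We also use the standard value $\min_x\operatorname{sinc}x=-0.2172\ldots$

The next lemma is the classical Fourier formula for a randomly shifted lattice (Kendall 1948), averaged over the spacing.

**Lemma EC.1.** *For the grid of Definition 1,*
$$\mathbb E\Big[\sum_kf(g_k)\,\Big|\,G\Big]=\frac1G\int f,\qquad \mathbb E\Big[\operatorname{Var}\Big(\sum_kf(g_k)\,\Big|\,G\Big)\Big]=\frac1\kappa\langle H_\kappa,f\rangle .$$

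*Proof.* The function $u\mapsto\sum_kf((k+u)G)$ has period one, and its $j$th Fourier coefficient is $\widehat f(\pi j/G)/G$. The case $j=0$ gives the mean. By Parseval's identity, the conditional variance is $G^{-2}\sum_{j\ne0}|\widehat f(\pi j/G)|^2$.

For $j\ge1$, the substitution $x=\pi j/G$ gives
$$\frac1\kappa\int_1^{1+\kappa}\frac{|\widehat f(\pi j/G)|^2}{G^2}\,dG=\frac1{\kappa\pi j}\int_{\pi j/(1+\kappa)}^{\pi j}|\widehat f(x)|^2\,dx .$$
Negative $j$ give the reflected intervals. Summing over $j$ proves the claim. ∎

**Lemma EC.2.** *Let $0<\kappa\le2/7$. Then $H_\kappa=0$ on $[0,7\pi/9)\cup(\pi,14\pi/9)$, $H_\kappa\le1$ on $[7\pi/9,\pi]$, and $H_\kappa\le0.51$ on $[14\pi/9,\infty)$. Moreover, $H_\kappa(x)\le1-\operatorname{sinc}2x$ for all $x$.*

*Proof.* Let $x\ge0$. An index $j$ can contribute only if $7\pi j/9\le x\le\pi j$, which gives the first two claims.

For $x>\pi$, let $a\ge2$ be the smallest contributing index, if there is one. All contributing indices are at most $9a/7$. If $a\le3$, the sum has a single term, which is at most $1/2$. If $a\ge4$, the sum is at most $1/4+\ln(9/7)<0.51$.

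Finally, $1-\operatorname{sinc}2x$ is nonnegative everywhere. It is at least $1$ on $[7\pi/9,\pi]$, and at least $1-1/(2\pi)>0.51$ for $x>\pi$. ∎

## EC.2. Proofs from Section 3

### EC.2.1. Integral Form of the Estimators

Let $z(v)=Z_{\lceil Lv\rceil}/B$, and let $J_k$ be the indicator that $s_k\ne s_{k-1}$. Note that $\tau=(2B/N)\int\delta$. We claim that
$$z(v)=s_k\mu(v)+\delta(v)\quad\text{if } v\in[g_k+1,g_{k+1}],\ \text{ or if } v\in(g_k,g_k+1)\text{ and }J_k=0. \tag{EC.1}$$
Both sides vanish outside $I$, so let $v\in I$ and $t=\lceil Lv\rceil$.

In the first case, $t_k+m\le t\le t_{k+1}-1$, so the periods $t-m,\dots,t$ lie in block $k$. In the second case, $t_k-1\le t\le t_k+m$, so they lie in blocks $k-1$ and $k$, which have the same sign. In both cases $t$ is pure. Hence $z(v)=y_+(v)$ if $s_k=1$, and $z(v)=-y_-(v)$ if $s_k=-1$. This is (EC.1).

Next, we have $BL\int z=\sum_tZ_t$, $Bz(g_k)=Z_{t_k-1}$, $Bz(g_k+1)=Z_{t_k+m}$, and
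$$BL\int_{g_k}^{g_k+1}z=\phi_kZ_{t_k-1}+\sum_{t=t_k}^{t_k+m-1}Z_t+(1-\phi_k)Z_{t_k+m}.$$
Therefore
$$\widehat\tau^{\mathsf I}=\frac{2B}N\Bigg\{\int z+\sum_kJ_k\Big[\frac{z(g_k)+z(g_k+1)}2-\int_{g_k}^{g_k+1}z\Big]\Bigg\}. \tag{EC.2}$$

Define
$$\Delta(v)=\mu(v+1)-\mu(v),\qquad D(v)=\frac{\delta(v)+\delta(v+1)}2-\int_v^{v+1}\delta .$$
By (EC.1), the interval $[g_k+1,g_{k+1}]$ contributes the integral of $s_k\mu+\delta$ over that interval to the braces in (EC.2). The interval $(g_k,g_k+1)$ and its correction term together contribute
$$\frac{s_{k-1}+s_k}2\int_{g_k}^{g_k+1}\mu+\frac{s_k-s_{k-1}}4\,\Delta(g_k)+\int_{g_k}^{g_k+1}\delta+J_kD(g_k),$$
as one checks separately for $J_k=0$ and $J_k=1$. Collecting the coefficient of each $s_k$ gives
$$\widehat\tau^{\mathsf I}-\tau=\frac{2B}N\Big\{\sum_ks_kA_G(g_k)+\sum_kJ_kD(g_k)\Big\}, \tag{EC.3}$$
where
$$A_G(v)=\frac12\int_v^{v+G}\big[\mu(u)+\mu(u+1)\big]du-\frac14\big[\Delta(v+G)-\Delta(v)\big].$$
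For the endpoint estimator, (EC.1) at $v=g_k$ gives
$$\widehat\tau^{\mathsf E}-\tau=\frac{2B}N\Big\{G\sum_ks_{k-1}\mu(g_k)+\Big[G\sum_k\delta(g_k)-\int\delta\Big]\Big\}. \tag{EC.4}$$
All these sums have finitely many nonzero terms.

### EC.2.2. Proof of Proposition 1

The signs are independent of $(G,U)$, so the first sums in (EC.3) and (EC.4) have mean zero. The second sum in (EC.3) has mean zero by Lemma EC.1, because $\mathbb E[J_k]=1/2$ and $\int D=0$. The bracket in (EC.4) has mean zero by the same lemma. ∎

### EC.2.3. Proof of Lemma 1

Reversing all signs negates the first sum in (EC.3) and preserves the second. Hence their product has mean zero, and we can treat them separately.

By Lemma EC.1, the first sum has second moment $\mathbb E[G^{-1}\int A_G^2]$. Replacing $f(v)$ by $f(v+h)$ multiplies the transform by $e^{2ixh}$, so
$$\widehat A_G(x)=(e^{2iGx}-1)\Big[\frac{1+e^{2ix}}{4ix}-\frac{e^{2ix}-1}4\Big]\widehat\mu(x)=e^{i(G+1)x}\,\frac{\sin Gx}{x}\,\psi(x)\,\widehat\mu(x).$$
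By Plancherel's theorem, this second moment equals $\langle S_\mu,\mu\rangle$.

The $J_k$ are independent Bernoulli$(1/2)$ variables. By Lemma EC.1 and $\int D=0$, the second sum has second moment
$$\frac14\mathbb E\Big[\sum_kD(g_k)^2\Big]+\frac14\mathbb E\Big[\Big(\sum_kD(g_k)\Big)^2\Big]=\Big\langle\frac\nu4+\frac{H_\kappa}{4\kappa},\,D\Big\rangle .$$
Since $\widehat D(x)=e^{ix}(\cos x-\operatorname{sinc}x)\widehat\delta(x)$, this equals $\langle S_\delta,\delta\rangle$. ∎

### EC.2.4. Proof of Lemma 2

The expression $ab+bc-ac$ is affine in each variable, and it equals $1$ or $-3$ on $\{-1,1\}^3$. It is therefore at most $1$ on $[-1,1]^3$. For $0\le u\le1/2$ and all $v$, it follows that
$$y_+(v)y_+(v+u)+y_+(v+u)y_-(v+1)-y_+(v)y_-(v+1)\le\mathbb 1\{v+u\in I\}.$$
Indeed, if $v+u\notin I$, the first two products vanish. The third also vanishes, because the interval $I$ cannot then contain both $v$ and $v+1$.

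The same inequality holds with $y_+$ and $y_-$ exchanged. Average the two inequalities and integrate over $v$. With $r_f(u)=\int f(v)f(v+u)\,dv$ and $y_\pm=\mu\pm\delta$, the result is
$$\big[r_\mu(u)+r_\mu(1-u)-r_\mu(1)\big]+\big[r_\delta(u)-r_\delta(1-u)+r_\delta(1)\big]\le N .$$

Now average over $u\in[0,1/2]$, and write $c=\cos x$ and $s=\operatorname{sinc}x$. The averages of $\cos(2ux)$ and $\cos(2(1-u)x)$ are $s$ and $2cs-s$. Thus
$$\langle2cs-\cos2x,\ \mu\rangle+\langle2s-2cs+\cos2x,\ \delta\rangle\le N. \tag{EC.5}$$
Also, since $\mu^2+\delta^2=(y_+^2+y_-^2)/2$,
$$\langle1,\mu\rangle+\langle1,\delta\rangle\le N. \tag{EC.6}$$
Add $1/2$ times (EC.5) to $3/4$ times (EC.6). The multiplier of $\mu$ becomes $\frac14+\sin^2x+cs=C_\mu$, and that of $\delta$ becomes $\frac14+c^2+s-cs=C_\delta$. ∎

### EC.2.5. Proof of Lemma 3

All four functions are even, so let $x\ge0$. For $\kappa=2/7$ we have
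$$\mathbb E[G]=\tfrac87,\qquad \nu=\tfrac72\ln\tfrac97<0.88,\qquad \tfrac1{4\kappa}=\tfrac78 .$$

**(1) The bound on $S_\delta$.** With $c=\cos x$ and $s=\operatorname{sinc}x$, we have $S_\delta\le(0.22+\frac78H_\kappa)(c-s)^2$. We follow the three regions of Lemma EC.2.

On $[0,7\pi/9)\cup(\pi,14\pi/9)$, the coefficient is below $1/2$. Since $-0.22\le s\le1$,
$$C_\delta-\tfrac12(c-s)^2=\tfrac12c^2+\tfrac14+s-\tfrac12s^2\ge0 .$$

On $[7\pi/9,\pi]$, the coefficient is below $1.1$. Here $0\le s\le(\pi-x)/x\le2/7$, so
$$1.1(c-s)^2-C_\delta=0.1c^2-1.2cs+1.1s^2-s-\tfrac14\le0.1+0.2s+1.1s^2-\tfrac14<0 .$$

On $[14\pi/9,\infty)$, the coefficient is below $2/3$. Here $|s|\le0.21$, so
$$C_\delta-\tfrac23(c-s)^2=\tfrac13\big(c+\tfrac s2\big)^2+\tfrac14+s-\tfrac34s^2\ge0 .$$

**(2) The bound on $S_\mu$ for $x\ge1.2$.** Put $\gamma=(\cos x)/x$ and $k=\psi(x)/x=\sin x+\gamma$. Then $S_\mu\le\nu k^2$ and $C_\mu=\frac14+k^2-k\gamma$. Hence
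$$C_\mu-S_\mu\ge\tfrac14+0.12k^2-k\gamma .$$
This quadratic in $k$ is nonnegative whenever $\gamma^2\le0.12$. That condition holds for $x\ge\pi$. It also holds on $[1.2,\pi/2]$, where $0\le\gamma\le(\pi/2-x)/x<0.31$.

On the remaining interval $[\pi/2,\pi]$, we have $0\le-\gamma\le(x-\pi/2)/x\le1/2$ and $\sin x\ge0$. Thus $k\gamma\le\gamma^2\le1/4$, which again suffices.

**(3) The bound on $S_\mu$ for $0\le x\le1.2$.** The function $h(y)=(\sin^2y)/y$ is concave on $[0,\pi/2]$. Indeed,
$$\tfrac12y^3h''(y)=y^2\cos2y-y\sin2y+\sin^2y$$
vanishes at zero and has derivative $-2y^2\sin2y\le0$. Since $Gx\le1.2\cdot9/7<\pi/2$, Jensen's inequality gives
$$S_\mu(x)\le\tfrac87\big[\psi(x)\operatorname{sinc}(8x/7)\big]^2 .$$

Let $u=x^2\in[0,1.44]$. The alternating Taylor series give
$$0<\psi(x)\le1+\frac u2-\frac{u^2}8+\frac{u^3}{144},\qquad 0<\operatorname{sinc}(8x/7)\le1-0.2176u+0.01422u^2 .$$
Multiplying these bounds and using $u^5\le1.44u^4$, we get $\psi(x)\operatorname{sinc}(8x/7)\le1+p(u)$, where
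$$p(u)=0.2824u-0.2195u^2+0.0413u^3-0.003u^4 .$$
On $[0,1.44]$ the polynomial $p$ is concave, with $p(0)=0$ and $p(1.44)>0$. Also, $p(0.8)<0.1054$ and $0<p'(0.8)<0.0044$. Its chord and its tangent at $0.8$ therefore show that $0\le p\le0.11$. It follows that
$$S_\mu(x)\le\tfrac87\big(1+2.11\,p(u)\big)\le\tfrac87+2.412\,p(u).$$

In the other direction, the Taylor bounds for sine and cosine give
$$\psi(x)\operatorname{sinc}x=\operatorname{sinc}2x+\sin^2x\ge1+\frac u3-\frac{u^2}5+\frac{2u^3}{63}-\frac{u^4}{315}.$$
Subtract this from the previous bound and round each coefficient upward:
$$S_\mu(x)-\psi(x)\operatorname{sinc}x\le0.143+0.348u-0.329u^2+0.068u^3 .$$
The cubic is concave on $[0,1.44]$, and its derivative vanishes at $u=2/3$. Its value there is less than $0.249$. Hence $S_\mu(x)\le C_\mu(x)$. ∎

### EC.2.6. Proof of Theorem 1

By Lemmas 1, 3 and 2, in that order,
$$\mathbb E[(\widehat\tau^{\mathsf I}-\tau)^2]\le\frac{4B^2}{N^2}\big\{\langle C_\mu,\mu\rangle+\langle C_\delta,\delta\rangle\big\}\le\frac{5B^2}N .\qquad∎$$

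### EC.2.7. Proof of Theorem 2

The two terms in (EC.4) are uncorrelated, because the second does not involve the signs. By Lemma EC.1, the first has second moment $\mathbb E[G]\int\mu^2\le(1+\kappa/2)N$. By Lemmas EC.1 and EC.2, the second has second moment at most
$$\frac{(1+\kappa)^2}\kappa\langle1-\operatorname{sinc}2x,\ \delta\rangle=\frac{(1+\kappa)^2}{2\kappa}\int_0^1\int\big[\delta(v+u)-\delta(v)\big]^2dv\,du .$$

At $u=h/L$ with $h\in\{0,\dots,L\}$, the inner integral equals $\sum_t(d_{t+h}-d_t)^2/(4B^2L)$, which is at most $\rho^2N/4$. Between these points it is linear in $u$, because $\delta$ is a step function on the grid $L^{-1}\mathbb Z$. With $\kappa=\rho/2\le1/4$, we conclude that
$$\mathbb E[(\widehat\tau^{\mathsf E}-\tau)^2]\le\frac{4B^2}N\Big\{1+\frac\kappa2+\frac{(1+\kappa)^2\rho^2}{8\kappa}\Big\}=\frac{B^2}N\big\{4+\rho+(1+\kappa)^2\rho\big\}\le(4+3\rho)\frac{B^2}N .\qquad∎$$

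## EC.3. Proofs from Section 4

### EC.3.1. Adversarial Selection of Potential Outcomes

Fix a strategy with finite worst-case risk on $\mathcal Y_\rho$. Divide the periods $m+1,\dots,m+qL$ into $q$ consecutive *cells* of $L$ periods. Define the levels $\beta_i=B(2i/K-1)$ for $i=0,\dots,K$.

Given one pair of levels $(a_j,b_j)$ for each cell $j$, set $Y_t(\mathbf 1)=a_j$ and $Y_t(\mathbf 0)=b_j$ throughout that cell. Set the outcome to zero in every period that is not pure or lies outside the cells. We call the result a *cell table*. It satisfies Assumptions 1–3, and
$$\tau=\frac1N\sum_{j=1}^q(a_j-b_j).$$
All measures below are supported on pairs of equal or adjacent levels. For such pairs $|d_t|\le2B/K\le\rho B/2$, so the table lies in $\mathcal Y_\rho$.

If $t<t'$ lie in one cell, both of their carryover windows contain $t$. So all pure periods of a cell belong to the same arm. Call the cell *treated* or *control* accordingly, and *idle* if it has no pure period.

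**Lemma EC.3.** *The status of cell $j$ is a function of $\omega$ and of the pairs in cells $1,\dots,j-1$.*

*Proof.* Up to and including the first pure period of cell $j$, every assignment is chosen from $\omega$, outcomes of earlier cells, and zeros. The same is true throughout the cell if it has no pure period. These assignments determine the status. ∎

### EC.3.2. Proof of Theorem 3 for Unbiased Strategies

Let $P$ be uniform on $\{(B,B),(-B,-B)\}$, and draw the $q$ pairs independently from $P$. Under this prior, $\tau=0$. Write $\mathbb E_0$ for expectation over the prior and the seed.

Let $X_j$ equal $a_j/B$, $-b_j/B$, or $0$, according as cell $j$ is treated, control, or idle. By Lemma EC.3, $X_j$ has mean zero given $\omega$ and the earlier pairs. Hence $\mathbb E_0[X_iX_j]=0$ for $i\ne j$, and $\mathbb E_0[X_j^2]\le1$.

Define a signed measure $\sigma$ with mass $+1$ at each $(\beta_i,\beta_{i-1})$ and mass $-1$ at each $(\beta_{i-1},\beta_i)$, for $i=1,\dots,K$. By telescoping, its first marginal has mass $+1$ at $B$, mass $-1$ at $-B$, and no other mass. Its second marginal is the negative of the first. Also, $\int(a-b)\,d\sigma=4B$.

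Fix $\omega$ and an outcome sequence $o$ that some cell table produces with this seed. Together they determine an assignment path $\boldsymbol w$, the status of each cell, and each $X_j$. By induction on $t$, a cell table produces $o$ if and only if $Y_t(\boldsymbol w)=o_t$ for every $t$. The indicator of this event is a product $\prod_j\chi_j(a_j,b_j)$.

According to the status of cell $j$, the factor $\chi_j$ is $\mathbb 1\{a_j=\alpha\}$, $\mathbb 1\{b_j=\alpha\}$, or $1$, where $\alpha$ is the revealed level. In each case the marginals of $\sigma$ give
$$\int\chi_j\,d\sigma=2X_j\int\chi_j\,dP .$$
Both sides vanish if the cell is idle or $|\alpha|<B$.

Multiply this identity by $\widehat\tau(\omega,o)\prod_{i\ne j}\int\chi_i\,dP$. Then sum over the finitely many $o$ and average over $\omega$. If $\Sigma_j$ denotes the product measure with $\sigma$ in cell $j$ and $P$ in the other cells, we obtain
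$$2\,\mathbb E_0[\widehat\tau X_j]=\int\mathbb E[\widehat\tau]\,d\Sigma_j=\int\tau\,d\Sigma_j=\frac{4B}N,$$
where the middle equality is unbiasedness. Therefore
$$0\le\mathbb E_0\Big[\Big(\widehat\tau-\frac{2B}N\sum_jX_j\Big)^2\Big]\le\mathbb E_0[\widehat\tau^2]-\frac{4B^2q}{N^2}.$$
Since $\tau=0$ under the prior, the worst-case risk is at least $\mathbb E_0[\widehat\tau^2]\ge4B^2q/N^2$. ∎

### EC.3.3. Proof of Theorem 3 for All Strategies

We adapt the proof of the van Trees inequality (see Gill and Levit 1995) to the random target $\tau$. The claim is trivial unless $(K^2/q)^{1/3}<1/9$, so assume this. Set
$$\eta=2(K^2/q)^{1/3}<\tfrac29,\qquad \epsilon=\eta/K,\qquad c=1-(K-1)\epsilon .$$

For $|\theta|\le\epsilon$, let $P_\theta$ be the law of a pair $(a,b)$ with the following masses:

- mass $|\theta|$ at each $(\beta_i,\beta_{i-1})$ if $\theta\ge0$, or at each $(\beta_{i-1},\beta_i)$ if $\theta<0$, for $1\le i\le K$;
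- mass $\epsilon-|\theta|$ at each $(\beta_i,\beta_i)$, for $0<i<K$;
- mass $(c-|\theta|)/2$ at each of $(B,B)$ and $(-B,-B)$.

These masses are nonnegative and sum to one, and $a-b$ has mean $2B\theta$. The law $p_\theta$ of $a$ gives mass $(c\pm\theta)/2$ to $\pm B$ and mass $\epsilon$ to every other level. Its score $\ell_\theta=\partial_\theta\log p_\theta$ equals $\pm1/(c\pm\theta)$ at $\pm B$ and zero elsewhere. The score has mean zero, and
$$\mathbb E_\theta[\ell_\theta(a)^2]\le\frac1{c-\epsilon}=\frac1{1-\eta},\qquad \mathbb E_\theta[(a-b)\ell_\theta(a)]=\frac{2B|\theta|}{K(c+|\theta|)}\le2B\eta . \tag{EC.7}$$
The last step uses $Kc=K-(K-1)\eta\ge1$.

Draw $\theta$ from the density $\lambda(\theta)=\epsilon^{-1}\cos^2(\pi\theta/(2\epsilon))$ on $[-\epsilon,\epsilon]$, for which $\int\lambda'^2/\lambda=\pi^2/\epsilon^2$. Then draw the $q$ pairs independently from $P_\theta$. Expectations below are over $\theta$, the pairs, and the seed.

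Let $V_j=-b_j$ if cell $j$ is control, and $V_j=a_j$ otherwise. The map $(a,b)\mapsto(-b,-a)$ preserves both $P_\theta$ and $a-b$. By Lemma EC.3, given $(\theta,\omega)$, the pairs $(V_j,a_j-b_j)$ are therefore independent copies of $(a,a-b)$. The observed outcomes can be reconstructed one period at a time from $(\omega,V_1,\dots,V_q)$, so $\widehat\tau$ is a function of these variables.

Put
$$\Lambda=\frac{\lambda'(\theta)}{\lambda(\theta)}+\sum_{j=1}^q\ell_\theta(V_j).$$
For fixed levels $v_1,\dots,v_q$, the derivative of $\lambda(\theta)\prod_jp_\theta(v_j)$ integrates to zero, because $\lambda(\pm\epsilon)=0$. Hence $\mathbb E[\widehat\tau\Lambda]=0$. Using $\int\theta\lambda'(\theta)\,d\theta=-1$, conditional independence, and (EC.7), we also have
$$\mathbb E[\tau\Lambda]\le-\frac{2Bq}N(1-\eta),\qquad \mathbb E[\Lambda^2]\le\frac q{1-\eta}+\frac{\pi^2K^2}{\eta^2}.$$
The Cauchy-Schwarz inequality, applied to $\mathbb E[(\widehat\tau-\tau)\Lambda]$, now yields
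$$\mathbb E[(\widehat\tau-\tau)^2]\ge\frac{4B^2q}{N^2}\cdot\frac{(1-\eta)^3}{1+\pi^2K^2/(q\eta^2)}\ge\frac{4B^2q}{N^2}\Big\{1-3\eta-\frac{\pi^2K^2}{q\eta^2}\Big\}.$$
The two subtracted terms sum to $(6+\pi^2/4)(K^2/q)^{1/3}\le9(K^2/q)^{1/3}$. The worst-case risk is at least this average risk. ∎

### EC.3.4. Proof of Theorem 4

Apply Proposition 1 together with Theorem 1 when $\rho\ge1/3$, and together with Theorem 2 when $\rho<1/3$. This gives
$$R(\rho)\le R^{\mathsf u}(\rho)\le\min\{5,\,4+3\rho\}\frac{B^2}N ,$$
which is the upper bound in all three parts.

The lower bounds follow from Theorem 3. In part (i), $q=N$. In part (ii), $K=1$, $q\to\infty$, and $q/N\to1$. In part (iii), $N\to\infty$ and $K\le8/\rho$, so $q/N\to1$ and $K^2/q\to0$. ∎
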